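\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\vs}{\underline{s}}
\newcommand{\vx}{\underline{x}}
\newcommand{\vy}{\underline{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{Capacity-Achieving Codes over Power-Limited and Binary-Input AWGN Channels Contain Subcodes with the Random-Coding Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Upper bounds on the maximum-likelihood decoding error probability are derived for subcodes of an arbitrary code over the AWGN channel, under either a maximal power constraint or binary antipodal signaling. The bounds need no distance spectrum. If the mutual information of a code of length $n$ falls short of $n$ times the capacity by $\Delta$, then the code has a subcode of any given smaller size $M'$ with error probability at most $\exp\{-nE((\log 4M'+\Delta)/n)\}$, where $E$ is the larger of the random-coding and expurgated exponents. Hence every capacity-achieving sequence of codes contains subcodes that attain the reliability function at each rate between the critical rate and the capacity. For binary linear codes, and for codes with vanishing maximal error probability, random hashing attains the random-coding exponent. The method also determines the distance spectrum of capacity-achieving codes with maximal power $P$ and vanishing maximal error probability in unit-variance noise. At normalized squared distances $4P/(P+2)<x\le 2P$, its exponent equals that of a random spherical code. For $x<4P/(P+2)$, the supremum of the possible exponents is the strictly larger number $\log(1+x/4)$.
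\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} error probability of a long code under maximum-likelihood (ML) decoding can seldom be evaluated, and it is usually studied through bounds. For the AWGN channel, the standard ones are the tangential bound~\cite{Berlekamp}, the sphere bound~\cite{HP} and the tangential-sphere bound (TSB)~\cite{Poltyrev}; see~\cite{SS} for a survey. Zhuang, Liu and Ma~\cite{ZLM} extended all three to \emph{general codes}, which need not be geometrically uniform or of equal energy. These bounds take a distance spectrum as input, as does the bound of Shulman and Feder~\cite{SF}, which transfers the random-coding exponent to codes whose spectrum is close to that of a random code. As noted in~\cite{ZLM}, the spectrum of a general code is hard to obtain. For many good codes, the available information is of a different kind: the code is known to be decodable at a rate close to capacity.

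This paper asks how much follows from that information alone. The code itself has no positive error exponent at capacity, so some rate must be given up. We show that giving it up by passing to a subcode recovers the entire classical exponent of Shannon~\cite{Shannon} and Gallager~\cite{Gallager}, whatever the structure of the code.

Several earlier results are related. The output distribution of a good code is close to the capacity-achieving one~\cite{PV}. The range of the random-coding exponent over binary symmetric-output \emph{channels} of a given capacity was found in~\cite{GLM}; here the channel is fixed and the $n$-dimensional \emph{input} varies. Lower bounds on the spectrum of spherical codes appear in~\cite{ABL,Burnashev}. The closest work is that of Samorodnitsky~\cite{Sam} and H\c{a}z{\l}a, Samorodnitsky and Sberlo~\cite{HSS}, who bound the weight enumerator of a binary linear code by its equivocation on the erasure channel. Together with the comparison of channels in~\cite{Sasoglu}, their bound yields our exponents for binary linear codes up to the critical rate. We know of no earlier result of this kind above the critical rate, or for codes in Euclidean space.

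Throughout, the codes either obey a maximal power constraint or are binary. The results and the organization of the paper are as follows.

\begin{enumerate}
\item Sec.~\ref{sec:frame} states the main inequality (Theorem~\ref{thm:main}). An input that loses $\Delta$ in mutual information loses at most $\rho\Delta$ in the constant-composition form of Gallager's function $E_0(\rho)$.
\item Sec.~\ref{sec:proof} proves it. Under a power constraint we apply Borell's reverse hypercontractivity~\cite{Borell} around each codeword, a device introduced by Liu, van Handel and Verd\'u~\cite{LHV} to prove converses. For binary codes we reduce to one letter and use a maximum principle for Burgers' equation.
\item Sec.~\ref{sec:bounds} derives finite-length upper bounds for the best subcode and for randomly hashed subcodes. For capacity-achieving codes they are exponentially tight above the critical rate, under the assumptions stated there. They are then specialized to binary linear codes.
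\item Sec.~\ref{sec:spec} finds the range of distances on which capacity-achieving power-limited codes with vanishing maximal error probability must have the random spectrum, and the supremum of the spectrum exponent at shorter distances. It also gives examples in which the TSB tends to one while our bound has the exact exponent. Sec.~\ref{sec:concl} concludes.
\end{enumerate}

\section{Gallager's Function and Mutual Information}\label{sec:frame}

\subsection{General Codes}

A general code $\cC(n,M)$ is a set of $M$ points of $\mathbb{R}^n$. The channel output is $Y=X+\sqrt N Z$, where $Z$ is a standard Gaussian vector. Its density given $X=\vs$ is $W_N(\vy|\vs)=\varphi_N(\vy-\vs)$, where $\varphi_v$ is the centered Gaussian density with covariance $v$ times the identity. Logarithms are natural. Unless stated otherwise, error probabilities are averaged over equiprobable codewords and refer to ML decoding. We consider two settings.
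\begin{enumerate}
\item[(G)] Every codeword satisfies $\|\vs\|^2\le nP$. The capacity is $C_N=\frac12\log(1+P/N)$.
\item[(B)] Every codeword lies in $\{-1,+1\}^n$. The capacity $C_N$ is that of the binary-input AWGN channel.
\end{enumerate}
For a distribution $\mu$ on $\cC$, let $I_N(\mu)=I(X;Y)$ with $X\sim\mu$. The uniform distribution on $\cC$ is denoted by $\un$.

\begin{definition}
The \emph{deficit} of $\mu$ and the \emph{worst-case equivocation} of $\cC$ are
\begin{equation}
\Delta_N(\mu)=nC_N-I_N(\mu),\qquad H_N(\cC)=\max_\mu H(X|Y).
\end{equation}
A sequence of codes is \emph{capacity-achieving at $N$} if $\frac1n\log M\to C_N$ and $\Delta_N(\un)=o(n)$. It is \emph{strongly} capacity-achieving if moreover $H_N(\cC)=o(n)$.
\end{definition}

Suppose that the rates tend to $C_N$. By Fano's inequality, the sequence is capacity-achieving if its average error probability vanishes. In setting (B), a vanishing average error probability of the code bits is enough. If some decoder has maximal error probability $\varepsilon$, then $H_N(\cC)\le\log2+\varepsilon\log M$, so a vanishing maximal error probability gives the strong property. For a geometrically uniform code, $H(X|Y)$ is concave in $\mu$ and invariant under a transitive group, so its maximum is attained at $\un$. The two notions therefore coincide for binary linear codes.

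\begin{lemma}\label{lem:mono}
In both settings, $\Delta_N(\mu)$ is non-increasing in $N$.
\end{lemma}
\begin{IEEEproof}
In setting (G), put $t=1/N$. By~\cite{GSV}, ${\rm d}I_N/{\rm d}t=\frac12\Ex\|X-\Ex[X|Y]\|^2$. Comparison with the estimator $PY/(P+N)$ shows that this is at most $\frac n2P/(1+tP)=n\,{\rm d}C_N/{\rm d}t$. In setting (B), $\Delta_N(\mu)$ is the divergence of the output of $\mu$ from the output of the uniform distribution on $\{-1,+1\}^n$. Adding noise cannot increase it.
\end{IEEEproof}

\subsection{The Conventional Exponents}

For $\rho>0$ we always write $\alpha=1/(1+\rho)$ and $\theta=\rho/(1+\rho)$. Define
\begin{equation}\label{eq:kappa}
\kappa(\rho,\beta)=\frac12\Big[\beta-1-\rho-(1+\rho)\log\frac{\beta}{1+\rho}\Big].
\end{equation}
In setting (G), with $A=P/N$, the function $E_0$ of~\cite[Sec.~7.4]{Gallager} can be written as
\begin{equation}\label{eq:E0G}
E_0(\rho,N)=\max_{\beta\ge1}\Big\{\frac\rho2\log\Big(1+\frac A\beta\Big)-\kappa(\rho,\beta)\Big\}.
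\end{equation}
(Gallager's parameter is $(A+\beta)/(1+\rho)$.) The expression in braces is concave in $\beta$, and its maximizer $\beta^*\in(1,1+\rho)$ solves
\begin{equation}\label{eq:beta}
\frac1\beta+\frac\rho{A+\beta}=1 .
\end{equation}
In setting (B), with $t=1/N$ and a scalar $Z$,
\begin{equation}\label{eq:E0B}
E_0(\rho,N)=\frac t2-\log F(0,t),\qquad F(x,t)=\Ex\cosh^{1+\rho}\big(\alpha(x+\sqrt t Z)\big).
\end{equation}
In both settings $E_0(0,N)=0$ and $E_0(\rho,N)\le\rho C_N$. The random-coding exponent, the expurgated exponent and their maximum are
\begin{gather}
E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho,N)-\rho R\},\qquad E_{ex}(R)=\sup_{\lambda\ge1}\lambda\{E_0(1,\lambda N)-R\},\\
E(R)=\max\{E_r(R),E_{ex}(R)\}.
\end{gather}
The function $E$ is convex and finite, hence continuous, for $R>0$. By the sphere-packing bound~\cite{Shannon,WS}, no sequence of codes of rate $R$ has an exponent above $\sup_{\rho\ge0}\{E_0(\rho,N)-\rho R\}$. The function $E_0$ is concave in $\rho$, and its slope at $\rho=1$ is the critical rate $R_{cr}$. Thus $E_r(R)$ is the reliability function for $R_{cr}\le R<C_N$.

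\subsection{Gallager's and Augustin's Functions of a Code}

We regard the code as the input alphabet of a channel that is used once.

\begin{definition}
For a probability density $q$ on $\mathbb{R}^n$, put $z_q(\vs)=\int W_N(\vy|\vs)^\alpha q(\vy)^\theta\dd\vy$. For distributions $Q$ and $\mu$ on $\cC$, \emph{Gallager's function} and \emph{Augustin's function} are
\begin{align}
G_N(\rho,Q)&=-\log\int\Big(\sum_{\vs}Q(\vs)W_N(\vy|\vs)^\alpha\Big)^{1+\rho}\dd\vy,\\
J_N(\rho,\mu)&=\inf_q\Big\{-(1+\rho)\sum_{\vs}\mu(\vs)\log z_q(\vs)\Big\}.
\end{align}
\end{definition}

At $\rho=1$, Gallager's function is a distance enumerator:
\begin{equation}\label{eq:rho1}
e^{-G_N(1,Q)}=\sum_{\vs,\vs'}Q(\vs)Q(\vs')e^{-\|\vs-\vs'\|^2/(8N)}.
\end{equation}
The following relations are known~\cite{Csiszar,Nakiboglu}. We include their short proofs.

\begin{lemma}\label{lem:rel}
Let $\rho>0$.
\begin{enumerate}
\item[(a)] If $Q$ is positive on $\cC$, then $G_N(\rho,Q)=\min_\mu\{J_N(\rho,\mu)+(1+\rho)D(\mu\|Q)\}$.
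\item[(b)] For every $\mu$, $\max_QG_N(\rho,Q)\ge J_N(\rho,\mu)$.
\item[(c)] $J_N(\rho,\mu)=\inf_V\{D(V\|W_N|\mu)+\rho I(\mu,V)\}$, where $V$ runs over channels from $\cC$ to $\mathbb{R}^n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $G=G_N(\rho,Q)$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{\vs}Q(\vs)z_q(\vs)\le e^{-\alpha G},
\end{equation}
with equality for the density $q_Q=e^{G}(\sum_{\vs}Q(\vs)W_N(\cdot|\vs)^\alpha)^{1+\rho}$. By Jensen's inequality, $\sum\mu\log z_q\le D(\mu\|Q)+\log\sum Qz_q$, with equality when $\mu$ is proportional to $Qz_q$. These two facts prove (a).

Let $Q$ maximize $G_N(\rho,\cdot)$. The derivative of $e^{-G}$ in the direction from $Q$ to the point mass at $\vs$ is non-negative. This says that $z_{q_Q}(\vs)\ge e^{-\alpha G}$ for every $\vs\in\cC$, which proves (b).

For (c), let $V_{\vs}$ and $W_{\vs}$ be the output laws given $\vs$, and let $V^q_{\vs}=W_{\vs}^\alpha q^\theta/z_q(\vs)$. Then
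\[
D(V_{\vs}\|W_{\vs})+\rho D(V_{\vs}\|q)=(1+\rho)D(V_{\vs}\|V^q_{\vs})-(1+\rho)\log z_q(\vs).
\]
Average over $\mu$, and minimize over $V$ and $q$ in the two possible orders.
\end{IEEEproof}

\subsection{The Main Inequality}

\begin{theorem}\label{thm:main}
In each of the settings (G) and (B), for all $n\ge1$, $N>0$, $\rho>0$ and every distribution $\mu$ on a code,
\begin{equation}\label{eq:main}
J_N(\rho,\mu)\ge nE_0(\rho,N)-\rho\,\Delta_N(\mu).
\end{equation}
\end{theorem}

{\bf Remark.} The inequality does not hold for all channels. At second order in $\rho$ it requires the capacity-achieving input to maximize the conditional variance of the information density. On the binary erasure channel this variance is proportional to $\sum_x\mu(x)\log^2\mu(x)$, which is larger at $(1/5,4/5)$ than at $(1/2,1/2)$.

\section{Proof of the Main Inequality}\label{sec:proof}

\subsection{Power-Limited Codes}

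We use the following case of Borell's reverse hypercontractive inequality~\cite{Borell}, with norms of orders $\theta$ and $0$. Let $f\ge0$ be measurable on $\mathbb{R}^n$, let $w>0$ and $0<\theta<1$, and put $\bar f=f*\varphi_{\theta w}$. Then, for every $\vx$,
\begin{equation}\label{eq:borell}
\log\Ex f(\vx+\sqrt w Z)^\theta\le\theta\,\Ex\log\bar f\big(\vx+\sqrt{(1-\theta)w}\,Z\big).
\end{equation}
Below we apply it after dividing by a Gaussian density. This amounts to a limiting case of the dimension-dependent inequality of Bakry, Bolley and Gentil~\cite[Theorem~4.1]{BBG}.

\begin{proposition}\label{prop:G}
For every finitely supported $\mu$ on $\mathbb{R}^n$, with no constraint on the energy, and for all $\rho>0$ and $\beta\ge1$,
\begin{equation}\label{eq:propG}
J_N(\rho,\mu)\ge\rho I_{\beta N}(\mu)-n\kappa(\rho,\beta).
\end{equation}
\end{proposition}
\begin{IEEEproof}
By continuity we may assume $\beta>1$. Put $v=\rho N/(\beta-1)$ and $w=(1+\rho)N/\beta$, so that $1/w=\alpha/N+\theta/v$. Completing the square gives
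\[
W_N(\vy|\vs)^\alpha\varphi_v(\vy)^\theta=z_0(\vs)\,\varphi_w(\vy-\vs/\beta),
\]
where
\begin{equation}\label{eq:z0}
-(1+\rho)\log z_0(\vs)=\frac{(\beta-1)\|\vs\|^2}{2\beta N}+\frac n2\Big[(1+\rho)\log\frac\beta{1+\rho}+\rho\log\frac\rho{\beta-1}\Big].
\end{equation}
Let $q$ be any density and take $f=q/\varphi_v$. Then $z_q(\vs)=z_0(\vs)\Ex f(\vs/\beta+\sqrt wZ)^\theta$. Put $Y'=X+\sqrt{\beta N}Z$ with $X\sim\mu$. Since $(1-\theta)w=N/\beta$, averaging~(\ref{eq:borell}) over $\vx=X/\beta$ yields
\begin{equation}\label{eq:step}
-(1+\rho)\Ex\log z_q(X)\ge-(1+\rho)\Ex\log z_0(X)-\rho\,\Ex\log\bar f(Y'/\beta).
\end{equation}
The function $\bar f$ does not depend on the codeword. With $v'=v-\theta w=\rho N/(\beta(\beta-1))>0$, we have $\int\bar f\varphi_{v'}=\int f\varphi_v=1$. Hence $\bar f\varphi_{v'}$ is a probability density, and non-negativity of divergence gives
\begin{align}
\Ex\log\bar f(Y'/\beta)&\le D(P_{Y'/\beta}\|\varphi_{v'})=D(P_{Y'}\|\varphi_{\beta^2v'})\nonumber\\
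&=-I_{\beta N}(\mu)+\frac{(\beta-1)\Ex\|X\|^2}{2\rho\beta N}+\frac n2\Big[\log\frac\rho{\beta-1}-1+\frac{\beta-1}\rho\Big].\label{eq:div}
\end{align}
Substitute~(\ref{eq:z0}) and~(\ref{eq:div}) into~(\ref{eq:step}). The terms in $\Ex\|X\|^2$ cancel, as do the terms in $\log(\rho/(\beta-1))$. What remains is the right side of~(\ref{eq:propG}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} in setting (G)]
Lemma~\ref{lem:mono} gives $I_{\beta N}(\mu)\ge\frac n2\log(1+A/\beta)-\Delta_N(\mu)$ for $\beta\ge1$. Insert this into~(\ref{eq:propG}) and maximize over $\beta$, using~(\ref{eq:E0G}).
\end{IEEEproof}

We also record the classical inequality in the opposite direction. In setting (G), every $Q$ satisfies
\begin{equation}\label{eq:upper}
G_N(\rho,Q)\le nE_0(\rho,N).
\end{equation}
Indeed, at $\beta=\beta^*$, equation~(\ref{eq:beta}) gives $\rho/(\beta-1)=1+A/\beta$ and $(\beta-1)A/\beta=1+\rho-\beta$. So~(\ref{eq:z0}) is at most $nE_0(\rho,N)$ whenever $\|\vs\|^2\le nP$. Now apply~(\ref{eq:holder}) with $q=\varphi_v$.

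\subsection{Binary Codes}

\subsubsection{The Scalar Channel}
Let $n=1$ and $t=1/N$, and scale the output to $Y=\sqrt tX+Z$. Parameterize the input by
\[
\Pr\{X=\pm1\}=\frac{e^{\pm\ell}}{2\cosh\ell},\qquad m=\Ex X=\tanh\ell .
\]
The output density is $\varphi_1(y)e^{-t/2}\cosh(\ell+\sqrt ty)/\cosh\ell$, and $\Ex[X|Y]=\tanh(\ell+\sqrt tY)$. Hence the ratio of the minimum mean-square error to the variance $1-m^2$ is
\begin{equation}\label{eq:omega}
\omega(\ell,t)=e^{-t/2}g(\ell,t)\cosh\ell,\qquad g(\ell,t)=\Ex\frac1{\cosh(\ell+\sqrt tZ)}.
\end{equation}
Both functions are smooth for $t\ge0$. We need two monotonicity properties on $\ell\ge0$. First, $g$ is non-increasing in $\ell$, as a convolution of even unimodal functions. Second, averaging over the sign of $Z$ gives
\[
\omega(\ell,t)=e^{-t/2}\,\Ex\frac{\cosh^2\ell\,\cosh(\sqrt tZ)}{\cosh^2\ell+\sinh^2(\sqrt tZ)},
\]
so $\omega$ is non-decreasing in $\ell$ and $0<\omega\le1$.

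Let $I(m)$ be the mutual information. The derivative in $m$ of the logarithm of the output density is $(\Ex[X|Y]-m)/(1-m^2)$, and $-I''(m)$ is its second moment. Therefore $I''(m)=-(1-\omega)/(1-m^2)$. Since $I'(0)=0$ and ${\rm d}m/{\rm d}\ell=1-m^2$, we obtain
\begin{equation}\label{eq:xi}
\xi(\ell,t)\stackrel{\Delta}{=}\ell+\rho\int_0^\ell\omega(\ell',t)\dd\ell'=(1+\rho)\ell+\rho I'(m).
\end{equation}

\subsubsection{A Comparison Lemma}

\begin{lemma}\label{lem:burgers}
Let $\Psi=\partial_x\log F$, with $F$ as in~(\ref{eq:E0B}). For all $\rho>0$, $t\ge0$ and $\ell\ge0$,
\begin{equation}
\Psi(\xi(\ell,t),t)\le\tanh\ell .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Subscripts denote partial derivatives. Since $F_t=\frac12F_{xx}$, the function $\Psi$ solves Burgers' equation
\begin{equation}\label{eq:burgers}
\Psi_t=\tfrac12\Psi_{xx}+\Psi\Psi_x,\qquad\Psi(x,0)=\tanh\alpha x,\qquad\Psi(0,t)=0 .
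\end{equation}
The function $f(x)=\cosh^{1+\rho}\alpha x$ satisfies $|f'|\le f$ and $f''\le f$. Hence $|\Psi|\le1$ and $\Psi_x=F_{xx}/F-\Psi^2\le1$.

Since $\xi_\ell=1+\rho\omega\in[1,1+\rho]$, the relation $\tilde\Psi(\xi(\ell,t),t)=m=\tanh\ell$ defines a smooth function $\tilde\Psi$ on $x\ge0$, $t\ge0$. We have $\tilde\Psi\ge\tanh\alpha x$. Equality holds at $x=0$, and also at $t=0$ because $\omega(\ell,0)=1$.

We claim that $\tilde\Psi$ is a supersolution of~(\ref{eq:burgers}). From $g_t=\frac12g_{\ell\ell}$ we get $\omega_t=\frac12e^{-t/2}\partial_\ell(g_\ell\cosh\ell-g\sinh\ell)$. Integrating in $\ell$ gives
\[
\xi_t=\frac\rho2e^{-t/2}(g_\ell\cosh\ell-g\sinh\ell)=\frac\rho2\,\partial_m\big[(1-m^2)\omega\big].
\]
By the chain rule,
\[
\tilde\Psi_x=\frac{1-m^2}{1+\rho\omega},\qquad\tilde\Psi_{xx}=\tilde\Psi_x\,\partial_m\frac{1-m^2}{1+\rho\omega},\qquad\tilde\Psi_t=-\tilde\Psi_x\xi_t .
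\]
Using $(1-m^2)\omega^2=e^{-t}g^2$, we find
\begin{align*}
\tilde\Psi_t-\tfrac12\tilde\Psi_{xx}-\tilde\Psi\tilde\Psi_x
&=-\frac{\tilde\Psi_x}2\,\partial_m\Big[(1-m^2)\Big(\rho\omega+\frac1{1+\rho\omega}-1\Big)\Big]\\
&=-\frac{\tilde\Psi_x}2\,\partial_m\frac{\rho^2e^{-t}g^2}{1+\rho\omega}\ \ge\ 0 .
\end{align*}
The last step holds because $g$ is non-increasing and $\omega$ is non-decreasing for $m\ge0$.

Put $U=\Psi-\tilde\Psi$. It vanishes at $x=0$ and at $t=0$, and $U\le1-\tanh\alpha x$. Suppose that $U$ is positive somewhere in $[0,\infty)\times[0,t_1]$. Then $e^{-2t}U$ attains a positive maximum on this strip, at a point with $x>0$ and $t>0$. At that point $U_x=0$, $U_{xx}\le0$ and $U_t\ge2U>0$. But the equation for $\Psi$ and the inequality for $\tilde\Psi$ give $U_t\le\frac12U_{xx}+U\Psi_x\le U$ there, a contradiction. Hence $\Psi\le\tilde\Psi$.
\end{IEEEproof}

\subsubsection{From One Letter to All Lengths}

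\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} in setting (B)]
Put $c=\rho C_N-E_0(\rho,N)\ge0$. We must show that $J_N(\rho,\mu)\ge\rho I_N(\mu)-nc$.

Let $n=1$. For a point mass the claim holds because $J_N\ge0$. By symmetry we may therefore take $0\le\ell<\infty$. Let $d(m)$ be the divergence of $\mu$ from $(\frac12,\frac12)$, so that $d'(m)=\ell$. Choose $Q(\pm1)=e^{\pm\alpha\xi}/(2\cosh\alpha\xi)$ with $\xi=\xi(\ell,t)$. Then
\begin{align*}
G_N(\rho,Q)&=t/2-\log F(\xi,t)+(1+\rho)\log\cosh\alpha\xi,\\
D(\mu\|Q)&=d(m)-\alpha m\xi+\log\cosh\alpha\xi .
\end{align*}
By Lemma~\ref{lem:rel}(a),
\[
J_N(\rho,\mu)-\rho I(m)\ge\Theta(\ell)\stackrel{\Delta}{=}t/2-\log F(\xi,t)+m\xi-(1+\rho)d(m)-\rho I(m).
\]
We have $\Theta(0)=-c$ and
\[
\Theta'(\ell)=\big(m-\Psi(\xi,t)\big)\xi_\ell+(1-m^2)\big(\xi-(1+\rho)\ell-\rho I'(m)\big).
\]
The first term is non-negative by Lemma~\ref{lem:burgers}, and the second is zero by~(\ref{eq:xi}). This settles $n=1$.

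For general $n$ we use the telescoping argument of Csisz\'ar and K\"orner~\cite{CK}. Let $X\sim\mu$, and let $V$ be any channel with $D(V\|W_N|\mu)<\infty$. Let $Y$ and $\tilde Y$ be the outputs of $W_N$ and $V$, conditionally independent given $X$. Put $T_i=(\tilde Y_1,\dots,\tilde Y_{i-1},Y_{i+1},\dots,Y_n)$. Then
\begin{align}
I(X;Y)-I(X;\tilde Y)&=\sum_{i=1}^n\big[I(X;Y_i|T_i)-I(X;\tilde Y_i|T_i)\big]\nonumber\\
&\le\sum_{i=1}^n\big[I(X_i;Y_i|T_i)-I(X_i;\tilde Y_i|T_i)\big],\label{eq:tele}
\end{align}
since the law of $Y_i$ given $(X,T_i)$ depends only on $X_i$. The law of $\tilde Y_i$ given $(X,T_i)$ equals its law given $(X,\tilde Y_1,\dots,\tilde Y_{i-1})$. So the chain rule and the convexity of divergence give
\begin{equation}\label{eq:chain}
D(V\|W_N|\mu)\ge\sum_{i=1}^n\Ex\,D\big(P_{\tilde Y_i|X_i,T_i}\,\big\|\,W_N(\cdot|X_i)\big).
\end{equation}
Apply the case $n=1$, in the form of Lemma~\ref{lem:rel}(c), conditionally on each value of $T_i$. It shows that the $i$th term of~(\ref{eq:chain}) is at least $\rho$ times the $i$th term of~(\ref{eq:tele}), minus $c$. Summing over $i$ gives
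\[
D(V\|W_N|\mu)+\rho I(\mu,V)\ge\rho I_N(\mu)-nc .
\]
Take the infimum over $V$.
\end{IEEEproof}

\section{Upper Bounds for Subcodes of General Codes}\label{sec:bounds}

\subsection{The Best Subcode}

\begin{theorem}\label{thm:best}
Let $\cC(n,M)$ be a code in setting (G) or (B), and let $\Delta=\Delta_N(\un)$. For every integer $1\le M'\le M$, some subcode with $M'$ codewords has error probability at most
\begin{equation}\label{eq:best}
\exp\Big\{-nE\Big(\frac{\log(4M')+\Delta}n\Big)\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $R=(\log(4M')+\Delta)/n$. It is enough to find a list $\vs_1,\dots,\vs_{M'}$ of codewords with repetitions allowed. The probability of correct decoding is $\frac1{M'}\int\max_jW_N(\vy|\vs_j)\dd\vy$, and it does not decrease when a repeated word is replaced by an unused codeword.

Fix $0<\rho\le1$. By Lemma~\ref{lem:rel}(b) and Theorem~\ref{thm:main}, some $Q$ on $\cC$ has $G_N(\rho,Q)\ge nE_0(\rho,N)-\rho\Delta$. Draw $M'$ words independently from $Q$. By Gallager's bound~\cite[Theorem~5.6.1]{Gallager}, the expected error probability is at most
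\[
(M')^\rho e^{-G_N(\rho,Q)}\le e^{-n(E_0(\rho,N)-\rho R)}.
\]

Next fix $\lambda\ge1$. The same two results at noise variance $\lambda N$, together with Lemma~\ref{lem:mono}, provide $Q$ with $G=G_{\lambda N}(1,Q)\ge nE_0(1,\lambda N)-\Delta$. Draw $2M'$ words independently from $Q$ and put
\[
B_j=\sum_{i\ne j}e^{-\|\vs_i-\vs_j\|^2/(8\lambda N)}.
\]
By~(\ref{eq:rho1}), $\Ex B_j\le2M'e^{-G}$. By Markov's inequality, in some realization at least $M'$ indices satisfy $B_j\le4M'e^{-G}$. Keep $M'$ of them. By the union bound, the error probability of each retained word is at most
\[
\sum_{i\ne j}e^{-\|\vs_i-\vs_j\|^2/(8N)}\le B_j^\lambda\le e^{-n\lambda(E_0(1,\lambda N)-R)}.
\]
The best subcode of size $M'$ satisfies these bounds for all $\rho$ and $\lambda$.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
In setting (G) or (B), let a sequence of codes be capacity-achieving at $N$. For every $0<R<C_N$, it contains subcodes with rates tending to $R$ and error probability at most $e^{-nE(R)+o(n)}$. For $R\ge R_{cr}$ these subcodes attain the reliability function. The same holds at every noise variance larger than $N$, with the capacity and the exponents of that channel.
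\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:best} with $M'=\lceil e^{nR}\rceil$ and $\Delta=o(n)$. The last assertion follows from Lemma~\ref{lem:mono}.
\end{IEEEproof}

\subsection{Random Subcodes}

By Lemma~\ref{lem:rel}(a), there is a $\mu$ with $G_N(\rho,\un)\ge J_N(\rho,\mu)+\rho(\log M-H(\mu))$. Also, $I_{N'}(\mu)\ge H(\mu)-H_{N'}(\cC)$ for every $N'$. Theorem~\ref{thm:main} and Proposition~\ref{prop:G} therefore give, respectively,
\begin{align}
G_N(\rho,\un)&\ge\rho\big(\log M-H_N(\cC)\big)-n\big(\rho C_N-E_0(\rho,N)\big),\label{eq:U1}\\
G_N(\rho,\un)&\ge\rho\big(\log M-H_{\beta N}(\cC)\big)-n\kappa(\rho,\beta),\qquad\beta\ge1.\label{eq:U2}
\end{align}
The first inequality holds in settings (G) and (B), and the second holds for every code.

Let a random hash function divide $\cC$ into $L$ bins, so that any two codewords share a bin with probability at most $1/L$. A uniformly chosen codeword is sent, and ML decoding is performed within its bin. Let $\bar P$ be the error probability averaged over the hash function. Bins with fewer than $M/(2L)$ words hold less than half of the code. So, for some realization of the hash, some bin has at least $M/(2L)$ words and error probability at most $2\bar P$.

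\begin{theorem}\label{thm:hash}
\begin{enumerate}
\item[(a)] In setting (G) or (B), with $\delta=(\log L-H_N(\cC))/n$,
\begin{equation}\label{eq:hasha}
\bar P\le\exp\{-nE_r(C_N-\delta)\}.
\end{equation}
\item[(b)] For any code and any $\beta\ge1$, put $\delta=(\log L-H_{\beta N}(\cC))/n$. If $\delta>0$ and $\beta e^{2\delta}\le2$, then at noise variance $N$,
\begin{equation}\label{eq:hashb}
\bar P\le\exp\Big\{-n\Big[\frac\beta2(e^{2\delta}-1)-\delta\Big]\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $0<\rho\le1$. Given $\vs$ and $\vy$, an error requires another codeword, at least as likely as $\vs$, in the same bin. The probability of this event is at most
\[
\Big(\frac1L\sum_{\vs'}\frac{W_N(\vy|\vs')^\alpha}{W_N(\vy|\vs)^\alpha}\Big)^{\rho}.
\]
Averaging over $\vs$ and $\vy$ gives $\bar P\le(M/L)^\rho e^{-G_N(\rho,\un)}$. Part (a) follows from~(\ref{eq:U1}). By~(\ref{eq:U2}), $\bar P\le e^{-n(\rho\delta-\kappa(\rho,\beta))}$, and the choice $1+\rho=\beta e^{2\delta}$ gives (b).
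\end{IEEEproof}

For a strongly capacity-achieving sequence and $L=\lceil e^{n(C_N-R)}\rceil$, part (a) gives the exponent $E_r(R)$. By the sphere-packing bound, this is the exact exponent of $\bar P$ when $R_{cr}\le R<C_N$.

Part (b) applies to a code that is used at $\beta$ times the signal-to-noise ratio at which it is known to be reliable. Its exponent cannot be improved for any admissible $\beta>1$ and $\delta$. To see this, let $1+\rho=\beta e^{2\delta}$ and choose $A>0$ so that~(\ref{eq:beta}) holds. Take codes of power $P=AN$ that are strongly capacity-achieving at $\beta N$. The bins with at least $M/(2L)$ words have rate at least $R-o(1)$, where
\[
R=\frac12\log\Big(1+\frac A\beta\Big)-\delta=\frac12\log\frac{A+\beta}{1+\rho}=\frac{\partial E_0(\rho,N)}{\partial\rho}.
\]
The sphere-packing exponent at this rate is $E_0(\rho,N)-\rho R=\rho\delta-\kappa(\rho,\beta)$, which is the exponent in~(\ref{eq:hashb}).

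\subsection{Reduction to Binary Linear Codes}

\begin{corollary}\label{cor:lin}
Let $\cC$ be any binary linear code of length $n$, with equivocation $H(X|Y)$ on the binary-input AWGN channel under equiprobable codewords. Add $k$ independent, uniformly random parity checks. The expected error probability of the resulting linear code is at most
\begin{equation}\label{eq:lin}
\exp\Big\{-nE_r\Big(C_N-\frac{k\log2-H(X|Y)}n\Big)\Big\}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The syndrome of the new checks is a hash function with $L=2^k$. Its non-empty bins are the cosets of the subcode, and they all have the same error probability. Apply Theorem~\ref{thm:hash}(a) with $H_N(\cC)=H(X|Y)$.
\end{IEEEproof}

If $\cC$ is the whole space, then $H(X|Y)=n(\log2-C_N)$, and~(\ref{eq:lin}) is the conventional bound for random linear codes. At the other extreme, $\cC$ may be a capacity-achieving polar code~\cite{Arikan} or Reed--Muller code~\cite{RP}. Then $\lceil n(C_N-R)/\log2\rceil$ random checks produce codes of rate at least $R-o(1)$ with exponent at least $E_r(R)$.

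\section{The Distance Spectrum of Reliable Codes}\label{sec:spec}

\subsection{The Largest Spectrum}

In this section we work in setting (G) with $N=1$. For $0<x\le2P$, define the cumulative distance spectrum
\begin{equation}
\cA(x)=\frac1M\,\#\{(\vs,\vs')\in\cC^2:\ \|\vs-\vs'\|^2\le nx\}.
\end{equation}
For a random spherical code whose rate equals the capacity, the expected number of other codewords within squared distance $nx$ of a given one has exponent
\begin{equation}
a_P(x)=\frac12\log(1+P)+\frac12\log\Big(1-\Big(1-\frac x{2P}\Big)^2\Big).
\end{equation}
Put $x_P=4P/(P+2)$. For fixed $x<4$, the quantity $e^{2a_p(x)}=x(1+1/p)(1-x/(4p))$ is a strictly concave quadratic in $1/p$. Its maximum is $(1+x/4)^2$, attained when $x_p=x$. In particular, $a_P(x)<\log(1+x/4)$ for $x<x_P$.

\begin{theorem}\label{thm:spec}
\begin{enumerate}
\item[(a)] Every code in setting (G) satisfies
\begin{equation}
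\log\cA(x)\le H_1(\cC)+n\cdot\begin{cases}\log(1+x/4),&0<x\le x_P,\\ a_P(x),&x_P\le x\le2P.\end{cases}
\end{equation}
\item[(b)] Every strongly capacity-achieving sequence satisfies $\frac1n\log\cA(x)\to a_P(x)$ for $x_P<x\le2P$.
\item[(c)] For all $0<x<x_P$ and $\eta>0$, there is a capacity-achieving sequence, with a decoder of vanishing maximal error probability, such that $\liminf\frac1n\log\cA(x)\ge\log(1+x/4)-\eta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For $t>0$ put $\tau=1/(8t)$. By~(\ref{eq:rho1}),
\[
\Lambda(t)\stackrel{\Delta}{=}\log\Big(\frac1M\sum_{\vs,\vs'}e^{-t\|\vs-\vs'\|^2}\Big)=\log M-G_\tau(1,\un).
\]
Clearly $\log\cA(x)\le ntx+\Lambda(t)$. By~(\ref{eq:U2}), for every $\beta\ge1$,
\begin{equation}\label{eq:Lam}
\Lambda(t)\le H_{\beta\tau}(\cC)+n\kappa(1,\beta).
\end{equation}

(a) For $x\le x_P<4$, take $t=1/(4+x)$ and $\beta=8t>1$. Then $\beta\tau=1$ and $tx+\kappa(1,\beta)=\log(1+x/4)$, which gives the first case.

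For $x_P\le x<2P$, put $r=1-x/(2P)$, so that $0<r\le P/(P+2)$. Take
\[
t=a_P'(x)=\frac r{2P(1-r^2)},\qquad\beta=\frac2{1+r}.
\]
Then $P/\tau=4r/(1-r^2)$, and $\beta$ solves~(\ref{eq:beta}) with $\rho=1$ and $A=P/\tau$. Hence
\[
E_0(1,\tau)=C_{\beta\tau}-\kappa(1,\beta)=\frac r{1+r}-\frac12\log(1-r^2)=C_1-a_P(x)+tx .
\]
Moreover $\beta\tau=P(1-r)/(2r)\ge1$, so Lemma~\ref{lem:mono} gives $H_{\beta\tau}(\cC)\le H_1(\cC)+n(C_1-C_{\beta\tau})$. Using~(\ref{eq:Lam}) for the upper bound and~(\ref{eq:upper}) for the lower bound, we obtain
\begin{equation}\label{eq:two}
\log M-nC_1\le\Lambda(t)-n\big(a_P(x)-tx\big)\le H_1(\cC).
\end{equation}
The upper bound gives the second case for $x<2P$. For $x=2P$, use $\log\cA(x)\le\log M\le nC_1+H_1(\cC)$.

(b) The function $a_P$ is strictly concave. By~(\ref{eq:two}), on the open interval $0<t<a_P'(x_P)$, the ratio $\Lambda(t)/n$ converges to $\max_{x'}\{a_P(x')-tx'\}$. This limit is differentiable, with derivative $-x$ at $t=a_P'(x)$.

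Fix $x\in(x_P,2P)$ and this value of $t$. Give each pair $(\vs,\vs')$ a probability proportional to $e^{-t\|\vs-\vs'\|^2}$. For $\eta,\epsilon>0$, the Chernoff bound shows that the pairs with $\|\vs-\vs'\|^2/n\notin[x-\eta,x+\eta]$ have probability at most
\[
e^{\Lambda(t-\epsilon)-\Lambda(t)-n\epsilon(x+\eta)}+e^{\Lambda(t+\epsilon)-\Lambda(t)+n\epsilon(x-\eta)}.
\]
This tends to zero if $\epsilon$ is small enough. Consequently
\begin{equation}\label{eq:shell}
\frac1M\#\big\{(\vs,\vs'):\ \big|\|\vs-\vs'\|^2-nx\big|\le n\eta\big\}\ge e^{n(a_P(x)-t\eta)-o(n)}.
\end{equation}
Given $x\in(x_P,2P]$, apply~(\ref{eq:shell}) at $x-\eta$ and let $\eta\to0$. Together with (a), this proves (b).

(c) Choose $p<P$ with $x_p$ slightly below $x$, so that $x_p<x<2p$ and $a_p(x)\ge\log(1+x/4)-\eta$. We use the standard superposition of two independent Gaussian codebooks with successive decoding~\cite[Ch.~15]{CT}. The first codebook has variance $p-o(1)$ and rate tending to $\frac12\log(1+p)$. The second has variance $P-p$ and rate tending to $\frac12\log\frac{1+P}{1+p}$. If these limits are approached slowly enough, there are codebooks with the following two properties. The average error probability in decoding the pair $(\vs_1,\vs_2)$ from $\vs_1+\vs_2+Z$ vanishes. The fraction of pairs with $\|\vs_1\|^2>np$ or $\|\vs_1+\vs_2\|^2>nP$ also vanishes.

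Delete the latter pairs, and those whose conditional error probability exceeds the square root of the average. A fraction $1-o(1)$ of the pairs remains. Their sums are distinct for large $n$, and they form a capacity-achieving sequence $\cC$ with vanishing maximal error probability.

Call the codewords with a common $\vs_2$ a cloud, and call a cloud large if it has kept at least half of its words. For large $n$, at least one third of $\cC$ lies in large clouds. After translation by $-\vs_2$, a large cloud is a code with maximal energy at most $np$, rate tending to $\frac12\log(1+p)$, and worst-case equivocation at most $H_1(\cC)=o(n)$. Apply (b), with power $p$, to the sequence of large clouds having the smallest $\cA(x)$. It follows that $\cC$ has $\cA(x)\ge\frac13e^{na_p(x)-o(n)}$.
\end{IEEEproof}

\subsection{Comparison with the Tangential-Sphere Bound}

The codes of Theorem~\ref{thm:spec}(c) show that Theorem~\ref{thm:hash} does not follow from the TSB, even when the spectrum is known. Deleting a further vanishing fraction of the words, we may assume that all energies are $nP(1+o(1))$. Hash the code uniformly at random into $L=\lceil e^{n\delta}\rceil$ bins. The expected spectrum within the bins is the original spectrum divided by $L$.

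Consider the conditional union bound inside the TSB of~\cite{ZLM}. Typical noise has radial component $o(\sqrt n)$ and tangential radius $(1+o(1))\sqrt n$. For such noise, a neighbor at squared distance $nx$ contributes a cap with exponent $\frac12\log(1-x/(4-x/P))$. By~(\ref{eq:shell}), applied to the clouds, the exponent of the conditional union bound is at least
\[
\log\Big(1+\frac x4\Big)+\frac12\log\Big(1-\frac x{4-x/P}\Big)-\delta-\eta'=\frac x8-\delta-\eta'+O(x^2),
\]
where $\eta'$ can be made arbitrarily small by the choice of $p$ and $\eta$. This is positive for small $x$ and $0<\delta<x/10$. Hence the TSB of the hashed ensemble tends to one. On the other hand, for small $x$ we have $C_1-\delta>R_{cr}$, and Theorem~\ref{thm:hash}(a) gives the exact exponent $E_r(C_1-\delta)>0$.

\section{Conclusions}\label{sec:concl}

On the AWGN channel with a maximal power constraint or with binary inputs, mutual information controls Gallager's function of a code. As a result, every capacity-achieving sequence contains subcodes with the random-coding and expurgated exponents, and these subcodes have the optimal exponent above the critical rate. For binary linear codes, random parity checks suffice to reach the random-coding exponent. For strongly capacity-achieving power-limited codes, the spectrum exponent is forced when $4P/(P+2)<x\le2P$, and its supremum is $\log(1+x/4)$ at shorter distances.

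The results concern ML decoding and do not address its complexity. Below the critical rate we do not claim that the exponents are optimal. Codes over other constellations are covered by setting (G), but we have not determined which constellations satisfy Theorem~\ref{thm:main} with their own capacity and their own function $E_0$.

\begin{thebibliography}{99}

\bibitem{Berlekamp} E.~R. Berlekamp, ``The technology of error-correcting codes,'' \emph{Proc. IEEE}, vol.~68, pp. 564--593, 1980.

\bibitem{HP} H.~Herzberg and G.~Poltyrev, ``Techniques of bounding the probability of decoding error for block coded modulation structures,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, pp. 903--911, 1994.

\bibitem{Poltyrev} G.~Poltyrev, ``Bounds on the decoding error probability of binary linear codes via their spectra,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, pp. 1284--1292, 1994.

\bibitem{SS} I.~Sason and S.~Shamai, ``Performance analysis of linear codes under maximum-likelihood decoding: A tutorial,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~3, no. 1--2, 2006.

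\bibitem{ZLM} Q.~Zhuang, J.~Liu, and X.~Ma, ``Upper bounds on the ML decoding error probability of general codes over AWGN channels,'' arXiv:1308.3303, 2013.

\bibitem{SF} N.~Shulman and M.~Feder, ``Random coding techniques for nonrandom codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp. 2101--2104, 1999.

\bibitem{Shannon} C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, pp. 611--656, 1959.

\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.

\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp. 5--21, 2014.

\bibitem{GLM} A.~Guill\'en i F\`abregas, I.~Land, and A.~Martinez, ``Extremes of error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp. 2201--2207, 2013.

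\bibitem{ABL} A.~Ashikhmin, A.~Barg, and S.~Litsyn, ``A new upper bound on the reliability function of the Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, pp. 1945--1961, 2000.

\bibitem{Burnashev} M.~V. Burnashev, ``Code spectrum and reliability function: Gaussian channel,'' arXiv:0706.0682, 2007.

\bibitem{Sam} A.~Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, pp. 742--748, 2020.

\bibitem{HSS} J.~H\c{a}z{\l}a, A.~Samorodnitsky, and O.~Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \emph{Proc. 53rd ACM Symp. Theory of Computing}, 2021.

\bibitem{Sasoglu} E.~\c{S}a\c{s}o\u{g}lu, ``Polar coding theorems for discrete systems,'' Ph.D. dissertation, EPFL, Lausanne, 2011.

\bibitem{Borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, pp. 225--234, 1982.

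\bibitem{LHV} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129, 2018.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp. 1261--1282, 2005.

\bibitem{WS} G.~Wiechman and I.~Sason, ``An improved sphere-packing bound for finite-length codes over symmetric memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp. 1962--1990, 2008.

\bibitem{Csiszar} I.~Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, pp. 26--34, 1995.

\bibitem{Nakiboglu} B.~Nakibo\u{g}lu, ``The Augustin capacity and center,'' \emph{Probl. Inf. Transm.}, vol.~55, pp. 299--342, 2019.

\bibitem{BBG} D.~Bakry, F.~Bolley, and I.~Gentil, ``Dimension dependent hypercontractivity for Gaussian kernels,'' \emph{Probab. Theory Related Fields}, vol. 154, pp. 845--874, 2012; arXiv:1003.5072.

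\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, pp. 339--348, 1978.

\bibitem{Arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp. 3051--3073, 2009.

\bibitem{RP} G.~Reeves and H.~D. Pfister, ``Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, pp. 920--949, 2024.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Hoboken, NJ: Wiley, 2006.

\end{thebibliography}
\end{document}
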